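\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf The exact convex rate of relatively inexact gradient descent\\[3pt]
and the cost of memory in memory gradient algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}
We determine the dimension-free worst-case rate of gradient descent with relative gradient error $\sin\theta$ on smooth convex functions, measured by the initial distance to a minimizer. For every constant stepsize that guarantees convergence, the rate is exactly of order $k^{-\cos\theta}$. We apply this to the nonmonotone multiobjective memory gradient algorithms of Peng, Zhang and Yao with $N$ stored directions. For one convex objective whose gradient has a small enough Lipschitz constant, the average-type algorithm has error $O(\min\{k,N\}^{1-1/\sqrt2}/k)$. A weaker bound of the same form holds for several convex objectives if the Lipschitz constant is small or the line search is monotone. A power of $N$ is unavoidable: for both algorithms there are admissible parameters and convex problems with error at least $cN^{-p_0}$ after $N$ iterations, where $p_0<1$ is an absolute constant.
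\end{quote}

\section{Introduction}

A multiobjective optimization problem (in short, MOP) asks for a point at which several functions cannot all be decreased. The basic first-order method for it is the steepest descent method of Fliege and Svaiter \cite{FS}, whose direction at $x$ is denoted by $v(x)$. On smooth convex problems it converges at the rate $O(1/k)$ \cite{FVV}. For one objective, the constant in this rate depends only on the smoothness constant $L$ and on the distance $R$ from the starting point to a minimizer.

Memory gradient methods try to do better by adding to $v(x_k)$ a combination of the last $N$ search directions. Narushima and Yabe \cite{NY} gave a choice of coefficients that guarantees descent, and Chen, Yang and Zhao \cite{CYZ} carried it over to (MOP). The latter also proved that $\min_{j\le k}\|v(x_j)\|=O(k^{-1/2})$ when the ratio of the length of the search direction to $\|v(x_k)\|$ stays bounded. Recently, Peng, Zhang and Yao \cite{PZY} combined this direction with the max-type line search of \cite{GLL} and the average-type line search of \cite{ZH}. For the two resulting nonmonotone multiobjective memory gradient (in short, NMMG) algorithms, their theorems state that $\liminf\|v(x_k)\|=0$ when the initial level set is bounded. No rate is given. We ask how far this conclusion can be strengthened on convex problems, and whether the guarantee of steepest descent survives the addition of memory.

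The question leads to a more basic one. For one objective, the first trial step of the average-type algorithm turns out to be a gradient step with relative error at most $1/\sqrt2$. It is thus an instance of
\begin{equation}\label{igd}
x_{k+1}=x_k-\alpha q_k,\qquad \|q_k-\nabla f(x_k)\|\le\sin\theta\,\|\nabla f(x_k)\|,\qquad 0<\theta<\pi/2 .
\end{equation}
This model appears in Polyak's book \cite{Pol}, and its linear rate on strongly convex functions is analyzed in \cite{dKGT}. For convex functions a standard argument gives the rate $O(1/k)$, but with the radius of the whole initial level set in place of $R$. That radius may be arbitrarily larger than $R$, or infinite. Vernimmen and Glineur \cite{VG} bound the gradient norm in terms of the initial function gap, and Zhao \cite{Zh} gives extremal functions for one-step bounds of this kind. Berahas, Cao and Scheinberg \cite[Section 3.9]{BCS} observe that the usual telescoping analysis seems to tolerate relative errors poorly. The complexity of the best method that uses such an oracle is a different question, for which see \cite{VaG}. To our knowledge, the rate of (\ref{igd}) in terms of $R$ has not been determined.

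The main results of this paper are the following.
\begin{itemize}
\item[(i)] For every $0<\alpha<2/((1+\sin\theta)L)$, the dimension-free worst cases of the function gap, the smallest gradient norm and the distance to the minimizer along (\ref{igd}) have the exact orders
\[
LR^2k^{-\cos\theta},\qquad LR\,k^{-(1+\cos\theta)/2},\qquad R\,k^{(1-\cos\theta)/2}
\]
(Theorems \ref{up} and \ref{low}). One convex function on $\ell^2$ attains all three for all $k$, and dimension $O(\log^2K)$ is enough for the first $K$ iterations. So every positive relative error destroys the bound $O(LR^2/k)$, however small the stepsize.

\item[(ii)] On convex problems, the average-type NMMG algorithm has error $O(\min\{k,N\}^{1-p}/k)$ with an explicit $p\in(0,1)$, provided that $L$ is small enough or the line search is monotone (Theorem \ref{mup}). Level sets need not be bounded. For one objective and small enough $L$, we get $p=1/\sqrt2$.

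\item[(iii)] For both NMMG algorithms, there are admissible parameters and convex problems, with identical objectives, for which the error after $N$ iterations is at least $cN^{-p_0}$, where $p_0<1$ is an absolute constant (Theorem \ref{mlow}). Hence memory can make these algorithms worse than steepest descent by a power of $N$.
\end{itemize}
The exponents in (i) are sharp. Those in (ii) and (iii) do not match, and we do not determine the exact exponent of the NMMG algorithms themselves.

Section 2 collects notation and tools. Section 3 recalls the two algorithms and relates them to (\ref{igd}). Section 4 proves (i), Section 5 proves (ii) and (iii), and Section 6 concludes.

\section{Preliminaries}

Let $\Xi_m=\{1,\ldots,m\}$. A function is called $L$-smooth if its gradient is $L$-Lipschitz on the whole space. The letters $C$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We consider
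\begin{equation}\label{mop}
\min_{x\in\R^n}F(x)=(F_1(x),\ldots,F_m(x))^\top,
\end{equation}
where each $F_i$ is $L$-smooth, and we put
\[
\psi(x,d)=\max_{i\in\Xi_m}\ip{\nabla F_i(x)}{d},\qquad
\|JF(x)\|=\max_{i\in\Xi_m}\|\nabla F_i(x)\| .
\]
The function $\psi(x,\cdot)$ is sublinear, and $|\psi(x,d)|\le\|JF(x)\|\|d\|$. The steepest descent direction $v(x)$ is the minimizer of $\psi(x,d)+\frac12\|d\|^2$ over $d$.

\begin{proposition}[see \cite{FS,CYZ}]\label{pv}
The vector $-v(x)$ is the element of least norm in the convex hull of $\nabla F_1(x),\ldots,\nabla F_m(x)$. Consequently,
\[
\psi(x,v(x))=-\|v(x)\|^2,\qquad \|v(x)\|\le\|JF(x)\|,\qquad -\psi(x,d)\le\ip{v(x)}{d}\ \text{ for all }d.
\]
\end{proposition}

\begin{proposition}[see \cite{THG}]\label{interp}
If $f$ is convex and $L$-smooth on a Hilbert space, then for any points $x_i$ the values $f_i=f(x_i)$ and the gradients $g_i=\nabla f(x_i)$ satisfy
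\begin{equation}\label{int}
f_i-f_k-\ip{g_k}{x_i-x_k}\ge\frac1{2L}\|g_i-g_k\|^2\qquad\text{for all }i,k.
\end{equation}
Conversely, every finite family $(x_i,g_i,f_i)\in\R^n\times\R^n\times\R$ satisfying (\ref{int}) arises in this way from a convex $L$-smooth function on $\R^n$.
\end{proposition}

Both lower bounds follow a curve on the unit sphere that keeps turning into new dimensions. This idea is familiar from the examples of Baillon \cite{Bai} and Hundal \cite{Hun} on the failure of strong convergence. We use two classical curves:
\begin{align}
u(t)&=e^{-t^2/2}\Big(\frac{t^i}{\sqrt{i!}}\Big)_{i\ge0}\in\ell^2, && t\ge0,\label{gauss}\\
u(t)&=\Big(\tbinom ni^{1/2}\cos^{n-i}\tfrac t{\sqrt n}\,\sin^i\tfrac t{\sqrt n}\Big)_{0\le i\le n}\in\R^{n+1}, && 0\le t\le\sqrt n.\label{bino}
\end{align}
They satisfy $\ip{u(t)}{u(t+r)}=\Gamma(r)$, where $\Gamma(r)=e^{-r^2/2}$ and $\Gamma(r)=\cos^n(r/\sqrt n)$, respectively. Differentiation gives
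\begin{equation}\label{frame}
\|u\|=\|u'\|=1,\qquad \ip u{u'}=0,\qquad \ip u{u''}=-1,\qquad \|u''\|^2\le3 .
\end{equation}

\begin{lemma}\label{curve}
For either curve, every $T>0$ and all $t$, $t+r$ in the parameter interval,
\[
\ip{u(t)-Tu'(t)}{u(t+r)}\le e^{-Tr}.
\]
\end{lemma}

\pf The left side equals $\Gamma(r)+T\Gamma'(r)$, and $0<\Gamma\le1$. For $r\ge0$ we have $\Gamma'(r)\le-r\Gamma(r)$, where for (\ref{bino}) we use $\tan a\ge a$ on $[0,1]$. For $r<0$ we have $\Gamma'(r)\le|r|$. In both cases the left side is at most $\max\{0,1-Tr\}\le e^{-Tr}$. \eop

\section{The NMMG algorithms and inexact gradient steps}

Write $v_k=v(x_k)$ and $N_k=\min\{k,N\}$. Both algorithms of \cite{PZY} use the direction
\begin{equation}\label{dir}
d_k=\gamma_kv_k+\sum_{j=1}^{N_k}\beta_{kj}d_{k-j},\qquad \beta_{kj}=\frac{\|v_k\|^2}{N_k\phi_{kj}} .
\end{equation}
We call the parameters \emph{admissible} if they meet the hypotheses of \cite[Lemma 3.3]{PZY}. That is, $\gamma_k\ge\gamma^*>0$ and $\gamma_k\phi_{kj}>\psi(x_k,d_{k-j})+\|JF(x_k)\|\|d_{k-j}\|$. The second requirement is equivalent to
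\begin{equation}\label{safe}
\beta_{kj}>0,\qquad N_k\beta_{kj}\big(\psi(x_k,d_{k-j})+\|JF(x_k)\|\|d_{k-j}\|\big)<\gamma_k\|v_k\|^2 .
\end{equation}

\medskip
\noindent{\bf Algorithm 3.1: Max-type NMMG algorithm \cite{PZY}}

Step 0. Fix $x_0$, $N\ge1$, $M\ge0$, $\rho\in(0,1)$ and $0<\lambda_1\le\lambda_2$. Put $k=0$.

Step 1. Stop if $v_k=0$. Otherwise form $d_k$ by (\ref{dir}).

Step 2. Backtrack from a trial stepsize in $[\lambda_1,\lambda_2]$ until the stepsize $\alpha_k$ satisfies
\[
F_i(x_k+\alpha_kd_k)\le\max_{0\le j\le\min\{k,M\}}F_i(x_{k-j})+\rho\alpha_k\psi(x_k,d_k),\qquad i\in\Xi_m .
\]

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

\medskip
\noindent{\bf Algorithm 3.2: Average-type NMMG algorithm \cite{PZY}}

Step 0. Fix $x_0$, $N\ge1$ and $\rho,\delta\in(0,1)$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

Step 1. Stop if $v_k=0$. Otherwise form $d_k$ by (\ref{dir}) and put $\tau_k=-\psi(x_k,d_k)/\|d_k\|^2$.

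Step 2. Take the largest $\alpha_k\in\{\tau_k,\delta\tau_k,\delta^2\tau_k,\ldots\}$ with
\[
F_i(x_k+\alpha_kd_k)\le C_k^i+\rho\alpha_k\psi(x_k,d_k),\qquad i\in\Xi_m .
\]

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$. Pick $\eta_k\in[0,1]$, and put $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+F(x_{k+1}))/Q_{k+1}$. Increase $k$ by one and go to Step 1.

\medskip
\noindent{\bf Remark 3.1} We have corrected two misprints in \cite{PZY}. The sum in (\ref{dir}) contains $d_{k-j}$, as in \cite{CYZ}, and the update of $C_{k+1}$ contains the factor $C_k$. For $\eta_k\equiv0$, Algorithm 3.2 is the monotone method MMG-I of \cite{CYZ}.

\medskip
The first lemma restates estimates from the convergence proofs in \cite{NY,CYZ}.

\begin{lemma}\label{geo}
Let the parameters be admissible, and put $W_k=\sum_j\beta_{kj}\|d_{k-j}\|$. Then
\[
\|v_k\|W_k\le-\psi(x_k,d_k)\qquad\text{and}\qquad\|v_k\|\|d_k\|\le-3\psi(x_k,d_k).
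\]
\end{lemma}

\pf Let $S=\sum_j\beta_{kj}\psi(x_k,d_{k-j})$ and $G=\|JF(x_k)\|$. Sublinearity gives $-\psi(x_k,d_k)\ge\gamma_k\|v_k\|^2-S$, and summing (\ref{safe}) gives $S+GW_k\le\gamma_k\|v_k\|^2$. Hence $-\psi(x_k,d_k)\ge GW_k\ge\|v_k\|W_k$. Since $S\le GW_k$, we also have $2S\le\gamma_k\|v_k\|^2$, so that $\gamma_k\|v_k\|^2\le-2\psi(x_k,d_k)$. Now use $\|d_k\|\le\gamma_k\|v_k\|+W_k$. \eop

In particular $\psi(x_k,d_k)<0$, and by induction $F(x_k)\le C_k$. If a trial step $s$ satisfies $\|s\|^2=-\nu\psi(x_k,s)$ with $\nu>0$, then $L$-smoothness gives
\begin{equation}\label{acc}
F_i(x_k+s)\le F_i(x_k)+(1-\nu L/2)\psi(x_k,s),\qquad i\in\Xi_m .
\end{equation}
Such a step is therefore accepted by both line searches whenever $\nu L\le2(1-\rho)$.

\begin{lemma}\label{step}
Consider Algorithm 3.2 with admissible parameters. Put $s_k=x_{k+1}-x_k$, $P_k=-\psi(x_k,s_k)$ and $\nu_*=\min\{1,2\delta(1-\rho)/L\}$. Then
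\begin{equation}\label{Pk}
\|s_k\|^2\le P_k,\qquad P_k\ge\nu_*\|v_k\|^2/9 .
\end{equation}
If $L\le2(1-\rho)$, then $\alpha_k=\tau_k$ for all $k$. If moreover $m=1$, the iterates satisfy (\ref{igd}) with $f=F_1$, $\alpha=1$ and $\theta=\pi/4$.
\end{lemma}

\pf The trial step $s=\nu\tau_kd_k$ satisfies $\|s\|^2=-\nu\psi(x_k,s)$. So $\alpha_k=\nu\tau_k$ for some $\nu\in[\nu_*,1]$, and $\nu=1$ if $L\le2(1-\rho)$. Since $P_k=\nu\psi(x_k,d_k)^2/\|d_k\|^2$, Lemma \ref{geo} gives (\ref{Pk}).

Let $m=1$. The component of $d_k$ orthogonal to $v_k$ has norm at most $W_k\le\ip{v_k}{d_k}/\|v_k\|$. Thus the angle between $d_k$ and $v_k=-\nabla F_1(x_k)$ is at most $\pi/4$. As $\tau_kd_k$ is the orthogonal projection of $v_k$ onto the line $\R d_k$, we get $\|\tau_kd_k-v_k\|\le\sin(\pi/4)\|v_k\|$. \eop

\section{Exact convergence rate of relatively inexact gradient descent}

In this section $p=\cos\theta$ and $\varsigma=\sin\theta$, and all constants depend only on $\theta$ and $\alpha L$. If $\alpha L\ge2/(1+\varsigma)$, then (\ref{igd}) fails to converge for $f(x)=Lx^2/2$ and $q_k=(1+\varsigma)f'(x_k)$. The next theorem covers all other stepsizes. Its proof combines instances of (\ref{int}), as in the performance estimation literature \cite{THG,dKGT}, with a corrected form of the usual potential for gradient descent.

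\begin{theorem}\label{up}
Let $f$ be convex and $L$-smooth on a Hilbert space, with a minimizer $x^*$. Let $\{x_k\}$ satisfy (\ref{igd}) with $0<\alpha L<2/(1+\varsigma)$, and put $R=\|x_0-x^*\|$. Then, for all $k\ge1$,
\[
f(x_k)-f(x^*)\le\frac{CLR^2}{k^{p}},\qquad
\min_{j\le k}\|\nabla f(x_j)\|\le\frac{CLR}{k^{(1+p)/2}},\qquad
\|x_k-x^*\|\le CRk^{(1-p)/2}.
\]
\end{theorem}

\pf By translation and scaling we may assume $x^*=0$, $f(0)=0$, $R=1$ and $\alpha=1$, so that $L<2/(1+\varsigma)$. Put $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The error condition reads
\begin{equation}\label{ball}
2\ip{g_k}{q_k}\ge\|q_k\|^2+p^2\|g_k\|^2 .
\end{equation}
It implies $(1-\varsigma)\|g_k\|\le\|q_k\|\le(1+\varsigma)\|g_k\|$, and then $\ip{g_k}{q_k}\ge\|q_k\|^2/(1+\varsigma)$. Therefore
\begin{equation}\label{desc}
f_k-f_{k+1}\ge\ip{g_k}{q_k}-\tfrac L2\|q_k\|^2\ge c\|g_k\|^2,\qquad\text{and so}\qquad\sum_k\|g_k\|^2\le C .
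\end{equation}

Put $t=\frac12\big(1+\frac\varsigma{1-p}\big)\ge1$. A direct computation gives
\begin{equation}\label{tt}
t^2(1-p)+tp=(2t-1)\frac{1+\varsigma}2\le\frac{2t-1}L .
\end{equation}
Fix $k\ge1$, and write $g=g_k$, $q=q_k$ and $D=g_{k+1}-g_k$. The two inequalities (\ref{int}) between $x_k$ and $x_{k+1}$ give
\[
f_k-f_{k+1}\ge\ip{g+D}q+\frac{\|D\|^2}{2L},\qquad 0\ge\ip Dq+\frac{\|D\|^2}L .
\]
Adding $t-1$ times the second inequality to the first, we get
\begin{equation}\label{e1}
f_k-f_{k+1}\ge\ip gq+t\ip Dq+\frac{2t-1}{2L}\|D\|^2 .
\end{equation}
Let $\xi=\xi_k=x_k/k$ and $r=q-pg+(1-p)\xi$. Expanding $\|r\|^2$ shows that (\ref{ball}) is equivalent to
\begin{equation}\label{e2}
\ip{g+\xi}q\ge p\ip g\xi-\frac{1-p}2\|\xi\|^2+\frac{\|r\|^2}{2(1-p)} .
\end{equation}
Next, $q=r+pg-(1-p)\xi$ and $2\ip Dg=\|g_{k+1}\|^2-\|g\|^2-\|D\|^2$. Young's inequality for $t\ip Dr$ then gives
\begin{equation}\label{e3}
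t\ip Dq\ge-\frac{\|r\|^2}{2(1-p)}-\frac{t^2(1-p)+tp}2\|D\|^2+\frac{tp}2\big(\|g_{k+1}\|^2-\|g\|^2\big)-t(1-p)\ip D\xi .
\end{equation}
We add (\ref{e1})--(\ref{e3}) and use (\ref{tt}) to obtain
\begin{equation}\label{e4}
f_k-f_{k+1}+\ip\xi q\ge p\ip g\xi-\frac{1-p}2\|\xi\|^2+\frac{tp}2\big(\|g_{k+1}\|^2-\|g\|^2\big)-t(1-p)\ip D\xi .
\end{equation}

Define
\[
E_k=f_k+\frac{\|x_k\|^2}{2k},\qquad V_k=E_k+\frac{tp}2\|g_k\|^2-t(1-p)\ip{g_k}{\xi_k}.
\]
From $x_{k+1}=x_k-q$ we have
\[
\xi_k-\xi_{k+1}=\frac{\xi+q}{k+1},\qquad
\frac{\|x_{k+1}\|^2}{2(k+1)}-\frac{\|x_k\|^2}{2k}=-\frac{\|\xi\|^2}2-\ip\xi q+\frac{\|\xi+q\|^2}{2(k+1)} .
\]
By convexity, $\ip g\xi+\frac12\|\xi\|^2\ge E_k/k$. Also $\|q\|\le2\|g\|$ and $\|g_{k+1}\|\le5\|g\|$. Hence (\ref{e4}) yields
\begin{align*}
V_{k+1}-V_k&\le-\frac pkE_k+\frac{t(1-p)\ip{g_{k+1}}{\xi+q}+\frac12\|\xi+q\|^2}{k+1}\\
&\le-\frac pkE_k+\frac Ck\big(\|g\|^2+\|\xi\|^2\big).
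\end{align*}
Now $|V_k-E_k|\le C(\|g\|^2+\|\xi\|^2)$, $V_k\ge E_k-C\|\xi\|^2$ and $\|\xi\|^2\le2E_k/k$. So there is a constant $k_1$ such that, for $k\ge k_1$,
\[
V_k\ge\frac{E_k}2,\qquad V_{k+1}\le\Big(1-\frac pk+\frac C{k^2}\Big)V_k+\frac Ck\|g_k\|^2 .
\]
Since $(k+1)^p\le k^p(1+p/k)$, it follows that
\[
(k+1)^pV_{k+1}\le(1+Ck^{-2})k^pV_k+C\|g_k\|^2 .
\]
The first $k_1$ iterates are bounded by a constant, because $\|x_{k+1}\|\le5\|x_k\|$. By (\ref{desc}) we conclude that $k^pE_k\le C$ for all $k\ge1$. This proves the first and third bounds. The second follows by summing the first inequality of (\ref{desc}) over the indices from $\lceil k/2\rceil$ to $k$. \eop

We now show that none of the three exponents can be improved. In the example, the errors drive the iterates outward along a spiral, away from the minimizers, while the function values keep decreasing.

\begin{theorem}\label{low}
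Let $0<\theta<\pi/2$ and $\alpha,L,R>0$. There are a convex $L$-smooth function $f$ on $\ell^2$ with minimizer $0$ and a sequence satisfying (\ref{igd}) with $\|x_0\|=R$ such that, for all $k\ge0$,
\begin{gather*}
f(x_k)-f(0)\ge\frac{cLR^2}{(k+1)^{p}},\qquad
\|\nabla f(x_k)\|\ge\frac{cLR}{(k+1)^{(1+p)/2}},\\
\operatorname{dist}(x_k,\operatorname{argmin}f)\ge cR(k+1)^{(1-p)/2}.
\end{gather*}
For every $K\ge2$, the same holds for $0\le k\le K$ with a function of at most $C\log^2K$ variables.
\end{theorem}

\pf By scaling, it is enough to treat $L=1$ and to construct a sequence with $\|x_0\|\asymp1$. Let $u$ be the curve (\ref{gauss}) and let $T=\cot(\theta/2)>1$. Then $(1-p)T=\varsigma$ and $1+T^2=2/(1-p)$. Put
\[
g(t)=e^{-Tt}\big(u(t)-Tu'(t)\big),\qquad f(x)=\max_{y\in Y}\Big\{\ip yx-\frac12\|y\|^2\Big\},
\]
where $Y$ is the closed convex hull of $0$ and all the points $g(t)$. The function $f$ is convex, and its gradient is the projection onto $Y$. So $f$ is $1$-smooth, and $f\ge f(0)=0$. By Lemma \ref{curve}, $\ip y{u(t)}\le e^{-Tt}=\ip{g(t)}{u(t)}$ for all $y\in Y$. Thus $u(t)$ is an outer normal to $Y$ at $g(t)$, and for every $a\ge0$,
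\begin{equation}\label{surf}
\nabla f\big(au(t)+g(t)\big)=g(t),\qquad f\big(au(t)+g(t)\big)\ge ae^{-Tt}.
\end{equation}

Let $B$ be a constant to be fixed below. Starting from $t_0=0$, define
\[
h_k=\frac{\alpha pTe^{-Tt_k}}{R_k},\qquad t_{k+1}=t_k+h_k,\qquad R_{k+1}=R_k\Big(1+\frac{h_k}T-Bh_k^2\Big),
\]
and put $x_k=R_ku(t_k)+g(t_k)$. We choose $R_0$ so that $h_0=\min\{1,1/(TB)\}$. By induction, $R_k$ is nondecreasing and $h_k$ is decreasing.

We first verify (\ref{igd}). Write $u=u(t_k)$ and $u'=u'(t_k)$. Taylor's formula, (\ref{frame}) and $\|g'(t)\|\le Ce^{-Tt}$ give
\[
x_{k+1}-x_k=R_kh_k\Big[\Big(\frac1T-Bh_k\Big)u+u'+\zeta_k\Big],\qquad\|\zeta_k\|\le C_*h_k .
\]
Here $C_*$ does not depend on $B$, because $0\le R_{k+1}/R_k-1\le h_k$. For $q_k=(x_k-x_{k+1})/\alpha$ we obtain
\[
e^{Tt_k}\big(g(t_k)-q_k\big)=b-\eta u+pT\zeta_k,\qquad b=(1+p)u-\varsigma u',\qquad\eta=pTBh_k\le1 .
\]
We have $\|b\|^2=2(1+p)=\varsigma^2(1+T^2)$, so $\|b\|=\varsigma e^{Tt_k}\|g(t_k)\|$ and $\|b\|\le2$. Moreover $\|b-\eta u\|^2\le\|b\|^2-\eta$, whence $\|b-\eta u\|\le\|b\|-\eta/4$. The choice $B=4C_*$ therefore gives $\|g(t_k)-q_k\|\le\varsigma\|g(t_k)\|$. By (\ref{surf}), this is (\ref{igd}).

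It remains to estimate $R_k$ and $t_k$. From
\[
h_{k+1}^{-1}=h_k^{-1}e^{Th_k}\big(1+h_k/T-Bh_k^2\big)
\]
we get $T\le h_{k+1}^{-1}-h_k^{-1}\le C$. Hence $h_k\asymp1/(k+1)$, that is, $R_ke^{Tt_k}\asymp k+1$. Since $\sum_kh_k^2\le C$, the recursion for $R_k$ gives $R_k\asymp e^{t_k/T}$. Thus $R_k^{1+T^2}\asymp k+1$, and
\[
R_k\asymp(k+1)^{(1-p)/2},\qquad e^{-Tt_k}\asymp(k+1)^{-(1+p)/2}.
\]
The first two bounds now follow from (\ref{surf}). The third holds because, by convexity, the distance from $x_k$ to any minimizer is at least $f(x_k)/\|\nabla f(x_k)\|$.

Finally, $t_K\le C\log K$, and we used only (\ref{frame}) and Lemma \ref{curve}. So for $k\le K$ the curve (\ref{bino}) with $n=\lceil t_K^2\rceil$ serves equally well. \eop

\noindent{\bf Remark 4.1} Each step in Theorem \ref{low} makes an angle of at most $\theta$ with $-\nabla f(x_k)$. By the computation leading to (\ref{desc}), it also satisfies the monotone Armijo condition with constant $1-\alpha L(1+\varsigma)/2$, which is arbitrarily close to $1$ for small $\alpha$. Hence the angle condition, the Armijo condition and steps of length comparable to the gradient do not together imply the rate $O(LR^2/k)$. In $\ell^2$ they do not even keep the iterates bounded.

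\section{Convergence rates of (NMMG) algorithms}

In this section we work under the following assumption.

\medskip
\noindent{\bf (A)} Each $F_i$ is convex and $L$-smooth on $\R^n$.

\medskip
\noindent Progress is measured against a comparison point $z\in\R^n$ by
\[
\Delta_k=\min_{i\in\Xi_m}\big(F_i(x_k)-F_i(z)\big).
\]
The point $x_k$ is weakly Pareto optimal exactly when $\Delta_k\le0$ for every $z$. If $m=1$ and $z$ is a minimizer, $\Delta_k$ is the usual function gap.

\begin{theorem}\label{mup}
Assume (A), and let $\{x_k\}$ be generated by Algorithm 3.2 with admissible parameters. Let $F(z)\le F(x_0)$ and put $D=\|x_0-z\|^2+\Delta_0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $L\le2(1-\rho)$, and we put $\sigma=1-L/2$ and $p=\sigma/(\sigma+\sqrt2-1)$;
\item[(b)] $\eta_k\equiv0$, and we put $\sigma=\rho$ and $p=\sigma/(\sigma+\sqrt2-1)$;
\item[(c)] $m=1$, $z$ minimizes $F_1$, $L\le\min\{1,2(1-\rho)\}$, and we put $\sigma=1-L/2$ and $p=1/\sqrt2$.
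\end{itemize}
Then there is a constant $C$, depending only on $L$, $\rho$ and $\delta$, such that
\begin{equation}\label{mrate}
\Delta_k\le CD\,\frac{\min\{k,N\}^{1-p}}k,\qquad k\ge1 .
\end{equation}
If $\Delta_k\ge0$ for all $k$, then also $\min_{j\le k}\|v(x_j)\|^2\le CD\min\{k,N\}^{1-p}/k^2$.
\end{theorem}

\pf By Lemma \ref{step} and (\ref{acc}), or by the line search in case (b),
\begin{equation}\label{dec}
\Delta_k-\Delta_{k+1}\ge\sigma P_k\ge\sigma\max\{\|s_k\|^2,\ \nu_*\|v_k\|^2/9\}.
\end{equation}
The last assertion follows from (\ref{mrate}) by summing (\ref{dec}) from $\lceil k/2\rceil$ to $k$. To prove (\ref{mrate}) at an index $K$, we may assume $\Delta_K>0$. Put $y_k=x_k-z$. By Proposition \ref{pv} and convexity,
\begin{equation}\label{inw}
-\ip{v_k}{y_k}\ge\Delta_k>0,\qquad k\le K .
\end{equation}

\emph{A bound independent of $N$.} We claim that
\begin{equation}\label{unif}
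\Delta_k\le CDk^{-p},\qquad\|y_k\|^2\le CDk^{1-p},\qquad1\le k\le K .
\end{equation}
In case (c), the first inequality follows from Lemma \ref{step} and Theorem \ref{up}.

In cases (a) and (b), let $\varphi$ be the angle between $-v_k$ and $y_k$. The component of $s_k$ along $v_k$ is at least $P_k/\|v_k\|$ by Proposition \ref{pv}. The orthogonal component has norm at most $\alpha_kW_k\le P_k/\|v_k\|$ by Lemma \ref{geo}. Also $1/\|v_k\|\le\|y_k\|\cos\varphi/\Delta_k$ by (\ref{inw}), and $2\cos\varphi(\sin\varphi-\cos\varphi)\le\sqrt2-1$. Hence
\[
2\ip{s_k}{y_k}\le\frac{2P_k\|y_k\|}{\|v_k\|}(\sin\varphi-\cos\varphi)\le(\sqrt2-1)\frac{P_k}{\Delta_k}\|y_k\|^2 .
\]
Put $b=(\sqrt2-1)/\sigma$, so that $p=1/(1+b)$. For $k<K$, (\ref{dec}) gives
\[
\|y_{k+1}\|^2\le\Big(1+b\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\Big)\|y_k\|^2+\|s_k\|^2\le\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^b\|y_k\|^2+\|s_k\|^2 .
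\]
Therefore $\Delta_k^b\|y_k\|^2\le\Delta_0^b(\|y_0\|^2+\Delta_0/\sigma)\le CD^{1+b}$. Together with (\ref{dec}) and (\ref{inw}), this yields
\begin{equation}\label{rec}
\Delta_k-\Delta_{k+1}\ge c\,\Delta_k^2/\|y_k\|^2\ge c\,\Delta_k^{2+b}/D^{1+b}.
\end{equation}
So $\Delta_k^{-(1+b)}$ increases by at least $cD^{-(1+b)}$ at each step, which proves the first inequality of (\ref{unif}).

In all three cases, (\ref{dec}) and the Cauchy--Schwarz inequality show that the steps $s_j$ with $2^i\le j<\min\{2^{i+1},K\}$ have total length at most $(2^i\Delta_{2^i}/\sigma)^{1/2}$. Summing over $i$ and adding $\|y_0\|+\|s_0\|$ gives the second inequality of (\ref{unif}).

\emph{The distance stops growing after $O(N)$ steps.} Let $R=\max_{k\le K}\|y_k\|$. The first inequality of (\ref{rec}) holds in all three cases, and it gives
\begin{equation}\label{Rk}
\Delta_k\le CR^2/k,\qquad1\le k\le K .
\end{equation}
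In view of (\ref{unif}) and (\ref{Rk}), it suffices to prove that $R^2\le CDN^{1-p}$.

For $k<K$, let $\theta_k$ be the angle between $d_k$ and $v_k$, and put
\[
A_k=\frac{\max\{0,\ip{d_k}{y_k}\}}{R\|d_k\|},\qquad\ell(i,k)=\frac1R\sum_{i\le j<k}\|s_j\| .
\]
Since $\theta_k<\pi/2$ and $\ip{v_k}{y_k}<0$, we have $A_k\le\sin\theta_k$. By Lemma \ref{geo} and Proposition \ref{pv}, $W_k\le\|d_k\|\cos\theta_k$. Taking the inner product of (\ref{dir}) with $y_k$, we get for $k\ge1$
\[
A_k\le\cos\theta_k\max_{1\le j\le N_k}\{A_{k-j}+\ell(k-j,k)\}.
\]
As $1/\cos\theta_k\ge1+\frac12\sin^2\theta_k$, it follows that
\begin{equation}\label{cubic}
A_k+\tfrac12A_k^3\le\max_{1\le j\le N_k}\{A_{k-j}+\ell(k-j,k)\}.
\end{equation}

Let $I_i=\{k<K:iN\le k<(i+1)N\}$. Put $a_i=\max_{k\in I_i}A_k$, with $a_i=0$ if $I_i$ is empty, and $\ell_i=R^{-1}\sum_{k\in I_{i-1}\cup I_i}\|s_k\|$. By (\ref{cubic}) and induction, $A_k\le a_{i-1}+\ell((i-1)N,k)$ for $k\in I_{i-1}\cup I_i$. Inserting this into (\ref{cubic}) gives
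\begin{equation}\label{block}
a_i+\tfrac12a_i^3\le a_{i-1}+\ell_i,\qquad i\ge1 .
\end{equation}
For an integer $B\ge2$, (\ref{dec}) and (\ref{Rk}) give
\[
\sum_{i\ge B}\ell_i^2\le\frac{4N}{R^2}\sum_{(B-1)N\le k<K}\|s_k\|^2\le\frac CB .
\]
Consider sums over $B\le i<2B$. The last estimate gives $\sum\ell_i\le C$, so (\ref{block}) gives $\sum a_i^3\le C$. By H\"older's inequality, $\sum a_i^2\le CB^{1/3}$, and hence $\sum a_i\ell_i\le CB^{-1/3}$. Applying this to $B,2B,4B,\ldots$, we can fix a constant $B$ such that $\sum_{i\ge B}a_i\ell_i\le1/4$.

Finally, $\|y_{k+1}\|^2\le\|y_k\|^2+2RA_k\|s_k\|+\|s_k\|^2$. Summing over $k\ge BN$, we obtain
\[
R^2\le\max_{k\le\min\{K,BN\}}\|y_k\|^2+\frac{R^2}2+\frac{\Delta_0}\sigma .
\]
By (\ref{unif}), $R^2\le CDN^{1-p}$. \eop

By Theorem \ref{low}, the exponent $1/\sqrt2$ in case (c) is the best that follows from (\ref{igd}) alone. However, the errors of the NMMG algorithms are not arbitrary. They are built from earlier directions, each limited by (\ref{safe}). The next theorem shows that even these errors can drive the iterates outward at a polynomial rate.

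\begin{theorem}\label{mlow}
There is an absolute constant $p_0\in(0,1)$ with the following property. For all $L>0$ and $\rho\in(0,1)$ there is $c>0$ such that, for all $m,N\ge1$, one can find a problem (\ref{mop}) and a point $x_0$ for which:
\begin{itemize}
\item[(i)] $n\le N+2$, (A) holds, the level sets are bounded, and $F_1=\cdots=F_m$ have a minimizer $z$ with $\|x_0-z\|=1$;
\item[(ii)] for suitable admissible parameters, Algorithm 3.1 (with trial stepsize $\lambda_1$ and any $M$) and Algorithm 3.2 (with any $\delta$ and $\eta_k$) generate iterates with
\[
\Delta_k\ge c(k+1)^{-p_0},\qquad\|v(x_k)\|^2\ge c(k+1)^{-1-p_0},\qquad0\le k\le N .
\]
\end{itemize}
The numbers $\lambda_1\gamma_k$ lie between two positive absolute constants.
\end{theorem}

\pf We prescribe the iterates, define gradients that fit (\ref{dir}), and then show that these data come from a convex function. Let $\varepsilon>0$ be a small absolute constant and let $k_0\ge1/\varepsilon$ be an integer. Until the last paragraph of the proof, all constants, including those in $O(\cdot)$ and $\asymp$, are absolute and independent of $\varepsilon$ and $k_0$.

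\emph{The data.} Fix a smooth function $\chi:[0,\infty)\to[-1,1]$ that equals $-1$ on $[0,1]$ and $1$ on $[2,\infty)$. With the curve (\ref{gauss}), put
\[
R(t)=\exp\Big(\varepsilon\int_0^t\chi\Big),\qquad X(t)=R(t)u(t),\qquad\kappa_k=k+k_0,\qquad t_k=\varepsilon^2\log\frac{\kappa_k}{k_0}.
\]
Let $R_k=R(t_k)$, $h_k=t_{k+1}-t_k$, $x_k=X(t_k)$, $s_k=x_{k+1}-x_k$ and $U_k=s_k/h_k$. We shall repeatedly use
\begin{equation}\label{basic}
h_k=\frac{\varepsilon^2}{\kappa_k}\big(1+O(\kappa_k^{-1})\big),\qquad\frac{\kappa_j}{\kappa_k}=e^{-(t_k-t_j)/\varepsilon^2},\qquad\frac{R(t)}{R(t')}\le e^{\varepsilon|t-t'|}.
\end{equation}
For $0\le j<k$ let $\pi_{kj}=\frac{2(j+1)}{k(k+1)}$, so that $\sum_j\pi_{kj}=1$. Put $Z_0=0$ and
\[
Z_k=\frac1{\varepsilon^2}\Big(U_k-\sum_{j<k}\pi_{kj}U_j\Big)\quad(k\ge1),\qquad
w_k=U_k+8\varepsilon Z_k,\qquad
g_k=-h_k\frac{\|U_k\|^2}{\ip{w_k}{U_k}}\,w_k .
\]
The denominator is positive by (\ref{U}) and (\ref{w}) below, and by construction
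\begin{equation}\label{unit}
\ip{g_k}{s_k}=-\|s_k\|^2 .
\end{equation}

\emph{Local estimates.} We have
\[
X'=R(u'+\varepsilon\chi u),\qquad X''=R\big(u''+2\varepsilon\chi u'+(\varepsilon^2\chi^2+\varepsilon\chi')u\big).
\]
Since $U_k$ is the mean of $X'$ over $[t_k,t_{k+1}]$,
\begin{equation}\label{U}
U_k=R_k\big(u'(t_k)+\varepsilon\chi(t_k)u(t_k)+O(\varepsilon^2)\big),\qquad U_{k+1}-U_k=O(\varepsilon^2R_k/\kappa_k).
\end{equation}
The definition of $Z_k$ gives
\begin{equation}\label{Z}
Z_{k+1}=\frac k{k+2}Z_k+\frac{U_{k+1}-U_k}{\varepsilon^2},\qquad
Z_k=\frac1{\varepsilon^2}\sum_{j=1}^k\frac{j(j+1)}{k(k+1)}(U_j-U_{j-1}).
\end{equation}
The weights in this sum are at most $(\kappa_j/\kappa_k)^2$, and $R_j\le R_k\kappa_k/\kappa_j$. So $Z_k=O(kR_k/\kappa_k)$, and the first identity of (\ref{Z}) gives
\begin{equation}\label{dw}
w_{k+1}-w_k=O(\varepsilon R_k/\kappa_k).
\end{equation}

For $k\ge1$, the second identity of (\ref{Z}) can be written as
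\begin{equation}\label{Zint}
Z_k=\varepsilon^{-2}\int_0^{t_{k+1}}\Lambda_k(t)X''(t)\,dt .
\end{equation}
Here $\Lambda_k$ is linear between consecutive points $t_j$, with $\Lambda_k(t_j)=\frac{j(j+1)}{k(k+1)}$ for $j\le k$ and $\Lambda_k(t_{k+1})=0$. We put $\Lambda_0=0$. By (\ref{basic}), $0\le\Lambda_k(t)\le Ce^{-2|t-t_k|/\varepsilon^2}$. The mass $\mu_k=\varepsilon^{-2}\int\Lambda_k$ therefore lies in $[0,C]$, and
\[
\mu_k\ge\frac{h_k}{\varepsilon^2}\cdot\frac{k+2}3\ge\frac14\qquad\text{if }t_k\ge1 .
\]
Since $u'''$ is bounded, $\|X''(t)-R_ku''(t_k)\|\le CR_k(\varepsilon+|t-t_k|)e^{|t-t_k|}$. Hence $Z_k=R_k(\mu_ku''(t_k)+O(\varepsilon))$, and
\begin{equation}\label{w}
w_k=R_k\big(u'(t_k)+\varepsilon\chi(t_k)u(t_k)+8\varepsilon\mu_ku''(t_k)+O(\varepsilon^2)\big).
\end{equation}

The map $(U,w)\mapsto\|U\|^2w/\ip wU$ is homogeneous of degree one and has bounded derivative where $\|w-U\|\le\|U\|/2$. Also $h_k-h_{k+1}=(h_k/\kappa_k)(1+O(\varepsilon))$. Writing $D_k=g_{k+1}-g_k$, we deduce from (\ref{U}), (\ref{dw}) and (\ref{w}) that
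\begin{equation}\label{three}
\text{each of }\ s_k,\ \ -g_k,\ \ \kappa_kD_k\ \text{ equals }\ h_kR_k\big(u'(t_k)+O(\varepsilon)\big).
\end{equation}
Define the function values by
\[
f_k=-\sum_{j\ge k}\Big\langle\frac{g_j+g_{j+1}}2,s_j\Big\rangle .
\]
By (\ref{three}), the $j$th term contributes $h_j^2R_j^2(1+O(\varepsilon))$. For $j\ge k$, the ratio $R_j/R_k$ lies between $(\kappa_j/\kappa_k)^{-\varepsilon^3}$ and $(\kappa_j/\kappa_k)^{\varepsilon^3}$. So the series converges, and
\begin{equation}\label{fk}
f_k\asymp\varepsilon^2h_kR_k^2\asymp\kappa_k\|g_k\|^2,\qquad\|g_j\|\le C\|g_k\|\quad(j\ge k).
\end{equation}

\emph{Estimates at a distance.} For every $k$ we have $\chi(t_k)-8\mu_k\le-1$. Thus (\ref{w}) and (\ref{frame}) give
\begin{equation}\label{rad}
\ip{w_k}{x_k}\le-\tfrac34\varepsilon R_k^2 .
\end{equation}
Now let $r=t_i-t_k>1/2$. By (\ref{Zint}) and Taylor's formula for $U_k$, the vector $w_k-R_ku'(t_k)$ is a sum of integrals of $u(t)$, $u'(t)$ and $u''(t)$ over $t\le t_{k+1}$, against signed measures of total variation $O(\varepsilon R_k)$. The inner products of these three vectors with $u(t_i)$ are $O(e^{-2r})$, because $\Gamma$ is Gaussian. Hence
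\[
\ip{w_k}{x_i}=R_kR_i\big(re^{-r^2/2}+O(\varepsilon e^{-2r})\big).
\]
Since $R_i\le R_ke^r$, this is at least $-\varepsilon R_k^2/4$ once $r$ exceeds an absolute constant $r_1$. For $1/2<r\le r_1$ it is positive, as $\varepsilon$ is small. We add an index $*$ with $x_*=g_*=0$ and $f_*=0$. Together with (\ref{rad}), we have shown that
\begin{equation}\label{far}
\ip{w_k}{x_i-x_k}\ge\tfrac12\varepsilon R_k^2\qquad\text{if }t_i-t_k>1/2\text{ or }i=* .
\end{equation}

\emph{Interpolation.} We claim that, for all distinct $i,k\in\{*,0,1,\ldots\}$,
\begin{equation}\label{claim}
B_{ik}:=f_i-f_k-\ip{g_k}{x_i-x_k}\ge ck_0\|g_i-g_k\|^2 .
\end{equation}

Case 1: $|t_i-t_k|\le1/2$. Let $j$ and $l$ range from $\min\{i,k\}$ to $\max\{i,k\}-1$. With $r=t_j-t_l$ we have $\ip{u'(t_j)}{u'(t_l)}=(1-r^2)e^{-r^2/2}>0.6$. So (\ref{three}) gives
\[
\ip{D_j}{s_l}\ge\tfrac12\|D_j\|\|s_l\|\ge\tfrac14k_0\|D_j\|\|D_l\| .
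\]
If $i>k$, the definition of $f_k$ yields
\[
B_{ik}=\sum_{j<l}\ip{D_j}{s_l}+\frac12\sum_j\ip{D_j}{s_j}\ge\frac{k_0}8\Big(\sum_j\|D_j\|\Big)^2\ge\frac{k_0}8\|g_i-g_k\|^2 .
\]
If $i<k$, the same holds with the first sum taken over $j>l$.

Case 2: $t_i-t_k>1/2$ or $i=*$. We have $-g_k=h_k(1+O(\varepsilon))w_k$ with a scalar factor, and $f_i\ge0$. By (\ref{far}) and (\ref{fk}),
\[
B_{ik}\ge\tfrac13\varepsilon h_kR_k^2-f_k\ge f_k\ge ck_0\|g_k\|^2\ge ck_0\|g_i-g_k\|^2 .
\]

Case 3: $t_k-t_i>1/2$ or $k=*$. If $k\ne*$, put $r=t_k-t_i$. By (\ref{basic}), (\ref{three}) and (\ref{fk}),
\[
f_k+\|g_k\|\|x_i-x_k\|\le Ch_kR_k(R_k+R_i)\le Ch_iR_i^2e^{2r-r/\varepsilon^2}\le f_i/2 .
\]
If $k=*$, the left side is zero. Hence $B_{ik}\ge f_i/2\ge ck_0\|g_i-g_k\|^2$ by (\ref{fk}). This proves (\ref{claim}).

\emph{Admissibility.} We have $s_0=-g_0$. For $k\ge1$, the definition of $w_k$ gives
\begin{equation}\label{mem}
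s_k=\frac{h_k}{1+8/\varepsilon}\Big(w_k+\frac8\varepsilon\sum_{j<k}\pi_{kj}U_j\Big).
\end{equation}
Suppose that all objectives have gradient $g_k$ at $x_k$, and put $d_k=s_k/\lambda_1$. For $k\le N$ we have $N_k=k$, so (\ref{mem}) has the form (\ref{dir}) with positive coefficients. Here $\lambda_1\gamma_0=1$, and $\lambda_1\gamma_k=(1+O(\varepsilon))/(1+8/\varepsilon)$ for $k\ge1$. If $\vartheta_{kj}$ is the angle between $w_k$ and $U_j$, then (\ref{safe}) becomes
\begin{equation}\label{chk}
\frac8\varepsilon\,k\pi_{kj}\,\frac{\|U_j\|}{\|w_k\|}\,(1-\cos\vartheta_{kj})<1,\qquad0\le j<k .
\end{equation}
Put $r=t_k-t_j$. Then $k\pi_{kj}\le2\kappa_j/\kappa_k=2e^{-r/\varepsilon^2}$. By (\ref{U}) and (\ref{w}), $\|U_j\|/\|w_k\|\le2e^r$ and $1-\cos\vartheta_{kj}\le C(\varepsilon+r)^2$. So the left side of (\ref{chk}) is at most
\[
C\varepsilon^{-1}(\varepsilon+r)^2e^{r-r/\varepsilon^2}\le C\varepsilon<1 .
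\]

\emph{The problem.} Fix $\varepsilon$ so small that all the above holds. Let $L'=\min\{L,1,2(1-\rho)\}$, and take $k_0$ so large that $ck_0\ge1/L'$ in (\ref{claim}). The data with indices $*,0,\ldots,N$ lie in the span of $x_0,\ldots,x_{N+1}$. By Proposition \ref{interp}, they are interpolated on this space by a convex $(L'/2)$-smooth function. Add to it $L'/4$ times the squared distance to a ball that contains $0,x_0,\ldots,x_N$, and take every $F_i$ equal to the sum. This function is $L'$-smooth and has bounded level sets, so (i) holds with $z=0$. By (\ref{unit}), $\tau_kd_k=s_k=\lambda_1d_k$, so the first trial step of both algorithms is $s_k$. It is accepted, by (\ref{acc}) with $\nu=1$ and $L'$ in place of $L$. Thus both algorithms generate $x_0,\ldots,x_N$. Finally $R_k\asymp(\kappa_k/k_0)^{\varepsilon^3}$, so (\ref{fk}) gives (ii) with $p_0=1-2\varepsilon^3$. \eop

\noindent{\bf Remark 5.1} If the memory terms are removed, Algorithm 3.2 on the problem of Theorem \ref{mlow} is gradient descent with unit stepsize, for which $\Delta_N\le1/(2N)$. So adding $N$ stored directions can multiply the error by $cN^{1-p_0}$. This happens on a problem that satisfies assumptions (A1)--(A3) of \cite{PZY}, along a run in which every step decreases every objective.

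\section{Conclusion}

Gradient descent with relative error $\sin\theta$ and a convergent constant stepsize has the exact dimension-free rate $k^{-\cos\theta}$ on smooth convex functions, measured by the initial distance to a minimizer. Under the hypotheses of Theorem \ref{mup}, the qualitative convergence statement of \cite{PZY} for the average-type NMMG algorithm improves to a polynomial rate that does not depend on the dimension, the level sets or the memory length. For neither NMMG algorithm can it be improved to the rate of steepest descent uniformly in $N$ and in the admissible parameters.

In case (c) of Theorem \ref{mup}, the best exponent that holds uniformly in $N$ lies in $[1/\sqrt2,p_0]$. We made no attempt to optimize $p_0$, and the exact value remains open. We also leave open whether the exponent $1/\sqrt2$ extends to several objectives.

\end{document}
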